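# Reduce-Error Ordering Is Quadratically Far from the Pareto Front on Random Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble pruning looks for a sub-ensemble that is both accurate and small. Pareto Ensemble Pruning (PEP) is guaranteed to match greedy ordering, but this guarantee does not say how close either method comes to the Pareto front. We study this question for $n$ binary classifiers that vote uniformly at random on $m$ validation examples, with validation error as the objective. Suppose that $n\ge m^C$ and $m\ge C\ln n$ for a large constant $C$, and that ties between candidates are broken at random. Then the front reaches error $1/4$ with $\Theta(m/\ln n)$ classifiers, whereas ordering needs $\Theta(m^2/\ln^2 n)$. For zero error, $O(m)$ classifiers suffice, whereas ordering needs $\Theta(m^4/\ln^2 n)$. The obstacle can also stop PEP. If one classifier has a constant advantage and $\sqrt n\ln n=o(m)$, then with high probability PEP started from the empty ensemble gains nothing over ordering in $e^{o(m)}$ iterations, although nearly perfect sub-ensembles exist once $n/m$ is large.

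## Introduction

A majority vote of many classifiers is costly to store and evaluate, and a well-chosen part of it may predict as well as the whole. Ensemble pruning searches for such a part. The best possible trade-offs between validation error and size form the Pareto front of the problem.

Ordering-based pruning (OEP) builds the sub-ensemble greedily. Its reduce-error version always adds the classifier that gives the lowest validation error (Margineantu and Dietterich 1997; Caruana et al. 2004; Martínez-Muñoz, Hernández-Lobato, and Suárez 2009). Qian, Yu, and Zhou (2015a) introduced PEP, which keeps an archive of non-dominated solutions. They proved that PEP matches OEP at every size within $O(n^4\log n)$ expected evaluations. They also gave one family of instances on which PEP is strictly better, and another on which a single-objective evolutionary method (SEP) takes exponential time.

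These results leave open how much room lies between OEP and the front on a typical instance. For uniformly random classifiers, the front itself is fairly well understood. Counting shows that no $k$ classifiers beat error $1/2$ by more than $O(\sqrt{k\ln n/m})$. In the other direction, the boosting attack of Blum and Hardt (2015) shows that voting the individually accurate classifiers fits random labels quickly. We know of no earlier bound for OEP that is sharper than counting.

This paper shows that, for OEP on random classifiers, $k$ can be replaced by $\sqrt k$ in the counting bound (Theorem 1). Once the error is small, it falls no faster than $m/(\sqrt k\ln n)$, provided $m\ge C\ln n$ (Theorem 2). Both rates are tight if also $n\ge m^C$ and ties are broken at random (Theorem 3). Under these conditions the required sizes, in probability, are as follows.

| | Error at most $1/4$ | Zero error |
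|---|---|---|
| Pareto front | $\Theta(m/\ln n)$ | $O(m\ln m/\ln n)$ |
| OEP | $\Theta(m^2/\ln^2 n)$ | $\Theta(m^4/\ln^2 n)$ |
| SEP, in polynomial time | more than $n/3$ | more than $n/3$ |

Thus the benchmark in PEP's guarantee can be improved polynomially on almost all instances. PEP itself need not achieve this improvement. After one useful classifier is planted, and for $\sqrt n\ln n=o(m)$, PEP started from the empty ensemble stays at the error of OEP for any subexponential number of iterations (Theorem 4). For its original uniform start we prove only an expected-time bound, with $n=\Theta(m)$ and fixed tie-breaking. The bound for SEP holds on every instance (Theorem 5).

The following sections describe the methods, give the analysis, apply it to overfitting, and conclude.

## The Pruning Approaches

Let $h_1,\dots,h_n$ be classifiers with labels in $\{-1,1\}$, and let $(x_j,y_j)_{j=1}^m$ be the validation set, where $n,m\ge2$. The *vote vector* $z_i$ has entries $z_{ij}=y_jh_i(x_j)$. For $S\subseteq[n]$, put

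$$M_j(S)=\sum_{i\in S}z_{ij},\qquad A(S)=\sum_{j=1}^m\operatorname{sgn}M_j(S),\qquad f(S)=\frac12-\frac{A(S)}{2m}.$$

We call $M_j(S)$ the *margin* of example $j$. As in the calculations of Qian, Yu, and Zhou (2015a), a tied vote counts as half an error, and we set $f(\emptyset)=\infty$. Their three methods, run on this objective, are as follows.

**Algorithm 1 (OEP).** Start from $S_0=\emptyset$. In step $t=0,\dots,n-1$, form $S_{t+1}$ by adding the unused classifier that minimizes $f$. Return the $S_k$ of least error.

**Algorithm 2 (PEP).** Start with an archive holding one uniformly random set. In each iteration, choose an archived set uniformly and flip each membership bit with probability $1/n$. If no archived set dominates the offspring in (error, size), insert it and discard the sets it weakly dominates. In that case, also run variable-depth search (VDS) from it and offer every set on the path to the archive. VDS flips each bit exactly once, always choosing the remaining flip with least $f$.

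**Algorithm 3 (SEP).** Start from a uniformly random set. In each iteration, flip each bit with probability $1/n$, and keep the result unless $f$ increases.

Ties between moves of OEP or VDS go to the highest *priority*. The priorities $u_{it}\in[0,1)$ are distinct within a step and independent of the instance. Tie-breaking is *fixed* if they are deterministic and the same in every call. It is *random* if they are independent uniform variables, drawn anew in every step. A result that names neither rule holds for any priorities.

## Theoretical Analysis

We first locate the front, then bound OEP from both sides, and finally treat PEP and SEP. The basic model gives all instances equal probability.

**Situation 1.** The $nm$ votes $z_{ij}$ are independent uniform signs.

Write $L=\ln n$. The letters $c,C$ denote positive absolute constants, sufficiently small and sufficiently large respectively.

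Let $W_\tau$ be a simple random walk from $0$, and set

$$p_\tau(x)=P(W_\tau=x),\qquad q_\tau=\max_xp_\tau(x),\qquad \phi_\tau(x)=E\operatorname{sgn}(x+W_\tau).$$

The sequence $q_\tau$ is nonincreasing, with $q_1=1/2$, $q_\tau\le(\tau+1)^{-1/2}$ and $q_\tau\sim\sqrt{2/(\pi\tau)}$. The function $\phi_\tau$ is odd, nondecreasing and $q_\tau$-Lipschitz on the integers. It satisfies $\phi_\tau(1)=q_\tau$ and $\phi_\tau(x)=\frac12(\phi_{\tau-1}(x-1)+\phi_{\tau-1}(x+1))$. Up to an affine change, it is the boost-by-majority potential of Freund (1995).

### The Pareto Front Can Do with Few Classifiers

The following benchmark combines counting with a variant of the attack of Blum and Hardt (2015).

**Proposition 1.** *In Situation 1:*

*(a) The probability that some set of size at most $k$ has error at most $1/2-\delta$ is at most $n^ke^{-2\delta^2m}$.*

*(b) If $n\ge m^2$, $m\ge CL$ and $k\le n^{2/3}$, the $k$ individually most accurate classifiers have expected voting error at most $e^{-ckL/m}+e^{-\sqrt n}$.*

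*Proof.* Part (a) is Hoeffding's inequality with a union bound.

For (b), condition on the individual errors. The vote vectors remain independent, and each is uniform given its sum. If the $k$ largest sums are at least $\beta m\ge0$, then each example receives $k$ independent votes of mean at least $\beta$. The conditional expected error is therefore at most

$$e^{-k\beta^2/2}.\tag{1}$$

The standard estimate $P(W_m\ge\beta m)\ge ce^{-C\beta^2m}$, valid for $0\le\beta\le1/2$, is at least $n^{-1/4}$ when $\beta$ is a small constant times $\sqrt{L/m}$. By a Chernoff bound, at least $n^{2/3}$ classifiers reach this level, except with probability $e^{-\sqrt n}$. □

A nonzero error is at least $1/(2m)$, so Markov's inequality gives the first row of the table.

### OEP Cannot Keep Up with the Front

Theorem 1 replaces the factor $n^k$ in Proposition 1(a) by $n^{4\sqrt k}$, with no restriction on $n$ or $m$.

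**Theorem 1.** *In Situation 1, for all $1\le k\le n$ and $0<\delta\le1/2$,*

$$P\big(f(S_k)\le\tfrac12-\delta\big)\le n^{4\sqrt k}\,e^{-\delta^2m/12}.$$

The idea is that OEP helps only examples whose votes are nearly tied. A margin therefore resembles a skew random walk (Harrison and Shepp 1981), which is biased only near zero.

Write $M_j^t=M_j(S_t)$, let $w^t$ be the vote vector added in step $t$, and call $B_t=\{j:|M_j^t|\le1\}$ the *boundary*. Adding a vote $z$ to a margin $M$ changes its sign by $z$ if $M=0$, by $(z-M)/2$ if $|M|=1$, and not at all otherwise. All margins have the same parity. Hence OEP selects the unused classifier with the largest *key*

$$\sum_{j\in B_t}z_{ij}+u_{it}.$$

In this subsection we condition on the priorities. Let $\mathcal F_t$ record the indices and vote vectors of the first $t$ selections. The unused classifiers are no longer uniform, since they have lost earlier comparisons. Lemma 1 shows that this only makes them worse.

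**Lemma 1.** *Let $g,g'\ge0$ be coordinatewise nondecreasing functions determined by $\mathcal F_t$. Suppose $g$ depends only on coordinates outside $B_t$, and $g'$ only on those in $B_t$. For a uniform sign vector $\xi$ and any $\eta\ge1$,*

$$E[g(w^t)g'(w^t)\mid\mathcal F_t]\le E_\xi g(\xi)\cdot\big(nE_\xi\,g'(\xi)^\eta\big)^{1/\eta}.$$

*Also, $E[g(w^t)\mid\mathcal F_t]\le E_\xi g(\xi)$.*

*Proof.* Given $\mathcal F_t$, the only constraint on an unused classifier is that its earlier keys were below the winning keys. The unused vote vectors are therefore independent, and each is uniform on a decreasing subset of the cube. By Harris's (1960) inequality, conditioning a uniform vector on a decreasing set cannot raise the mean of a nondecreasing function.

Now reveal the coordinates in $B_t$ of all unused vectors. This determines the winner, whose other coordinates are still uniform on a decreasing set. So the conditional mean of $g(w^t)$ is at most $E_\xi g(\xi)$.

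Finally, $g'(w^t)^\eta$ is at most the sum of $g'(z_i)^\eta$ over unused $i$. Apply Harris's inequality to each term, and then Jensen's inequality. □

Lemma 2 shows that if boundary examples occupy an interval $[-a,a]$ after rescaling, a greedy step costs a factor $n^a$ in place of $n$.

**Lemma 2.** *Let $Y_j^0$ be deterministic and $Y_j^{t+1}=Y_j^t+d_j^tw_j^t$, where $d_j^t\ge0$ is $\mathcal F_t$-measurable and $|Y_j^t|+d_j^t\le1$. Let $0<a_0\le\dots\le a_{T-1}\le1$ be deterministic. Suppose that $|Y_j^t|+d_j^t\le a_t$ whenever $j\in B_t$ and $d_j^t>0$. Then, for $0<\lambda\le1/16$,*

$$E\exp\Big(\lambda\sum_j(Y_j^T-Y_j^0)+2\lambda^2\sum_{t<T}\sum_j(d_j^t)^2\Big)\le\exp\Big(12\lambda^2m+L\sum_{t<T}a_t\Big).$$

*Proof.* Let $\psi_a(y)=a+y^2/a$ for $|y|\le a$, and $\psi_a(y)=2|y|$ otherwise. This function is convex and 2-Lipschitz in $y$, and nondecreasing in $a$. With $a_T=1$, define

$$F_t(y)=y-4\lambda\big(y^2+\psi_{a_t}(y)\big).$$

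On $[-1,1]$ we have $0\le F_t'\le2$, $F_{t+1}\le F_t$ and $y-12\lambda\le F_t(y)\le y$.

Fix $t$, abbreviate $d_j=d_j^t$, and set $\eta=1+1/a_t$. Since $w_j^t$ is a sign,

$$F_t(Y_j^{t+1})-F_t(Y_j^t)=b_jw_j^t-e_j$$

with $\mathcal F_t$-measurable coefficients. The derivative bound gives $0\le b_j\le2d_j$. Convexity of $\psi_{a_t}$ gives $e_j\ge4\lambda d_j^2$. For $j\in B_t$, any move stays in the quadratic part of $\psi_{a_t}$, so $e_j=4\lambda\eta d_j^2$.

Lemma 1 and $\cosh x\le e^{x^2/2}$ now give

$$\ln E\big[e^{\lambda\sum_jb_jw_j^t}\mid\mathcal F_t\big]\le\frac L\eta+2\lambda^2\sum_{j\notin B_t}d_j^2+2\eta\lambda^2\sum_{j\in B_t}d_j^2\le a_tL+\frac\lambda2\sum_je_j.$$

Since $\lambda e_j/2\ge2\lambda^2d_j^2$, the process

$$\exp\Big(\lambda\sum_jF_t(Y_j^t)+2\lambda^2\sum_{s<t}\sum_j(d_j^s)^2-L\sum_{s<t}a_s\Big)$$

is a supermartingale. Comparing times $0$ and $T$ proves the claim. □

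*Proof of Theorem 1.* Take $T=k$ and $Y_j^t=\phi_{k-t}(M_j^t)$. The two possible next values are $\phi_{k-t-1}(M_j^t\pm1)$, and their average is $Y_j^t$. For $j\in B_t$, both have absolute value at most $a_t=\min\{1,2/\sqrt{k-t}\}$.

We have $Y_j^0=0$, $\sum_jY_j^k=A(S_k)$ and $\sum_ta_t\le4\sqrt k$. Lemma 2 gives

$$P(A(S_k)\ge2\delta m)\le n^{4\sqrt k}e^{(12\lambda^2-2\delta\lambda)m}.$$

Choose $\lambda=\delta/12$. □

Small errors are harder still to reach. An example whose margin has sunk receives no help until it returns to the boundary by chance.

**Theorem 2.** *In Situation 1, let $m\ge2^{14}L$ and $1\le k\le n$, and put $\varepsilon_k=\min\{1,m/(L\sqrt k)\}$. With probability at least $1-Ce^{-c\varepsilon_km}$, all of $S_1,\dots,S_k$ have error at least $c\varepsilon_k$. In particular, if $k=o(m^4/L^2)$ and $m\to\infty$, then with probability $1-o(1)$ none has zero error.*

*Proof.* Let $R=\lfloor m/(2^{13}L)\rfloor\ge2$ and $T=32R^2$. By Theorem 1, all $S_t$ with $t\le\min\{k,T\}$ have error above $1/4$, except with probability $m^2e^{-m/500}$. We may thus assume $k>T$.

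First we show that many examples sink. Let $Y_j^t$ be $M_j^t/R$, stopped on reaching $\pm1$. Call $j$ *sunk* if it stops at $-1$ at a time $\tau_j\le T$. Lemma 2 applies with $a_t=2/R$ and $\lambda=1/32$, and its right side is at most $e^{5m/256}$.

Suppose that fewer than $m/8$ examples sink, and that $um$ examples have not stopped by time $T$. Then

$$\sum_jY_j^T\ge(3/4-2u)m,\qquad\sum_{t,j}(d_j^t)^2\ge32um.$$

The exponent on the left side of Lemma 2 is then at least $6m/256$. By Markov's inequality, at least $m/8$ examples sink, except with probability $e^{-m/256}$.

Next we show that enough of them stay down. Let $\sigma_t(x)$ be the probability that a simple random walk from $x$ stays at or below $-2$ for $k-t$ steps. By reflection,

$$\sigma_t(-R)\ge\gamma:=P(-R+1\le W_k\le R-2)\ge c\varepsilon_k.$$

For a sunk example and $t\ge\tau_j$, let $G_j^t=\sigma_t(M_j^t)$ until its margin reaches $-1$, and $G_j^t=0$ from then on. Define

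$$V_t=\prod_{j\text{ sunk by time }t}\frac{1-G_j^t/2}{1-G_j^{\tau_j}/2}.$$

Each factor enters with value 1. It changes only while its example is outside the boundary, it is nondecreasing in the next vote, and a fair vote would preserve its mean. By Lemma 1, $V_t$ is a supermartingale with $V_0=1$.

Let $D$ be the number of sunk examples that stay at or below $-2$ through time $k$. If at least $m/8$ examples sink, then $V_k\ge2^{-D}e^{\gamma m/16}$. So the probability that this happens with $D\le\gamma m/32$ is at most $e^{-\gamma m/32}$. Each of the $D$ examples is misclassified by all of $S_T,\dots,S_k$. □

### OEP Can Attain These Bounds

For large pools, Theorem 3 matches both lower bounds. Together with Theorems 1 and 2 and Markov's inequality, it gives the second row of the table.

**Theorem 3.** *In Situation 1, let tie-breaking be random, $n\ge m^C$ and $m\ge CL$.*

*(a) For $1\le k\le c(m/L)^2$, we have $\frac12-Ef(S_k)=\Theta(k^{1/4}\sqrt{L/m})$.*

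*(b) If moreover $\ln m=o(L)$, $k\to\infty$ and $k=o(m^2/L^2)$, then*

$$\frac{\frac12-Ef(S_k)}{k^{1/4}\sqrt{L/m}}\longrightarrow\frac{1+\sqrt2}{2\sqrt2}\Big(\frac2\pi\Big)^{3/4}\int_0^1\frac{dx}{x^{1/4}(1-x)^{1/2}}\approx1.46.$$

*(c) For $1\le k\le m^5$, we have $Ef(S_k)=O(m/(L\sqrt k))$.*

The main task is to show that earlier comparisons hardly bias the votes away from the boundary. We then compare the distribution of the margins with that of a random walk.

Put $\ell=\ln m$ and $K=m^6$, so that $L\ge C\ell$. Implied constants below do not depend on $C$, which is chosen last. A statement holds *typically* if it holds throughout the first $K$ steps except with probability $O(m^{-20})$.

We no longer condition on the priorities. Let $\mathcal G_t$ record the indices, vote vectors and winning keys of the first $t$ selections. Let $Q$ be the law of a *fresh* candidate, with independent uniform votes and priorities. Its *score* in step $t$ is its vote sum on $B_t$. Its *rank* $r_t$ is the probability that another fresh candidate has a larger key. Under $Q$, the rank is uniform on $[0,1]$.

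Let $\theta_t$ and $\rho_t$ be the winner's score and rank, and let $\beta_t=\theta_t/|B_t|$, with $0/0=0$. Given $\mathcal G_t$, the unused candidates are independent with law $Q(\cdot\mid E_t)$, where

$$E_t=\{r_s>\rho_s\text{ for all }s<t\}.$$

Set $\rho=m^7/n$ and $\mathcal T_t=\{r_t\le\rho\}$.

We use the binomial rate function $I(x)=\sum_{i\ge1}x^{2i}/(2i(2i-1))$, which is infinite for $x>1$. It satisfies $I(x)\le x^2\ln2$ on $[0,1]$, and $I(ax)\ge a^2I(x)$ for $a\ge1$. For $x\ge0$ we have $P(W_N\ge xN)\le e^{-NI(x)}$. If $xN$ is a possible value of $W_N$, then also $p_N(xN)\ge e^{-NI(x)}/(N+1)$.

**Lemma 3.** *Write $N=|B_t|$. Every score $\theta$ occurring in $\mathcal T_t$ is nonnegative, and either $\theta=N$ or*

$$NI(\theta/N)\ge L-10\ell,\qquad N>L,\qquad\theta\ge\sqrt{NL/2}>L/2.\tag{2}$$

*Typically $Q(E_t)\ge1/2$, the winner lies in $\mathcal T_t$, and $\theta_t\le\sqrt{2N(L+100\ell)}$. For any $O(K)$ sets $J\subseteq[m]$ per step, determined by $\mathcal G_t$, typically*

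$$\sum_{j\in J}w_j^t=\beta_t|J\cap B_t|+O\big(\sqrt{|J|\ell}\big).\tag{3}$$

*Proof.* A score $\theta$ in $\mathcal T_t$ satisfies $P(W_N>\theta)\le\rho<1/2$, so $\theta\ge0$. If $\theta<N$, then $p_N(\theta)\le Np_N(\theta+2)\le m\rho$. This gives the first inequality of (2). The others follow from $I(x)\le x^2\ln2$.

Given $\mathcal G_t$, the quantity $Q(r_t\le\rho_t\mid E_t)$ is the minimum of $n-t$ independent uniform variables. It exceeds $m/n$ with probability at most $e^{-m/2}$. So typically

$$\rho_t\le Q(E_{t+1}^c)\le(t+1)m/n\le\rho.$$

When $Q(E_t)\ge1/2$, the winner's conditional law has density at most $2n$ with respect to $Q$. Hoeffding's inequality then gives the upper bound on $\theta_t$. Moreover, for any set $\Gamma$ of candidates, the winner lies in $\Gamma\cap\mathcal T_t$ with conditional probability at most $2m^7Q(\Gamma\mid\mathcal T_t)$.

Under $Q(\cdot\mid\mathcal T_t)$, the votes outside $B_t$ are uniform, and those in $B_t$ are uniform given their sum. Hoeffding's (1963) inequality, which also holds for sampling without replacement, gives (3). □

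Call example $j$ *free* in step $t$ if $j\notin B_t$ and $j\notin B_s$ for each $s\in\{t-1,t-2\}$ with $s\ge0$ and $|B_s|>L$. Every example with $|M_j^t|\ge4$ is free.

**Lemma 4.** *On an enlarged probability space there are uniform sign vectors $\xi^t$, each independent of the past, such that typically $w_j^t=\xi_j^t$ for all free $j$.*

*Proof.* We first show that the boundary is renewed. Typically,

$$|B_s\setminus B_t|\ge|B_s|/54\quad\text{whenever }s\le t-3\text{ and }|B_s|>L.\tag{4}$$

By (3), a set of at least $L/18$ examples determined by the past receives at least one third positive votes. If it avoids the boundary, it also receives at least one third negative votes. At time $t-3$, either half of $B_s$ has margin at least $-1$, or half has margin at most $-2$. In the first case, at least $1/27$ of that half moves up three times. In the second, at least $1/27$ moves down three times. These examples lie outside $B_t$, which proves (4).

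Next we claim that, for $s<t$,

$$Q(\mathcal T_s\cap\mathcal T_t)\le n^{-1-c}\quad\text{if }|B_s|\le L\text{ or }|B_s\setminus B_t|\ge|B_s|/54.\tag{5}$$

Let $N=|B_s|$, and let $\theta$ be the least score in $\mathcal T_s$.

Suppose $\theta=N$. Then $\mathcal T_s$ requires positive votes on $B_s\setminus B_t$, and a step-$s$ priority in an interval of length $2^N\rho$. Both requirements are independent of $\mathcal T_t$. The probability in (5) is at most $\rho\min\{2^N\rho,\,2^{-|B_s\setminus B_t|}\}$, which suffices.

Suppose $\theta<N$, so that (2) holds. Choose $J\subseteq B_s\setminus B_t$ of size $\epsilon N=\lceil N/54\rceil$. A candidate in $\mathcal T_s$ has vote sum at least $\epsilon\theta/2$ on $J$, or at least $(1-\epsilon/2)\theta$ on $B_s\setminus J$. The first event is independent of $\mathcal T_t$ and has probability at most $e^{-\epsilon\theta^2/(8N)}\le n^{-\epsilon/16}$. The second has probability at most

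$$\exp\Big(-\frac{(1-\epsilon/2)^2}{1-\epsilon}NI(\theta/N)\Big)\le\exp\big(-(1+\epsilon^2/4)(L-10\ell)\big).$$

For large $C$, this proves (5).

Finally, fix a typical history $\mathcal G_t$. The winner's density with respect to $Q$ has the form $\mathbf 1_{E_t}\Psi(r_t)$, with $\Psi\le2n$. Multiply it by $\mathbf 1_{\mathcal T_t}$, and drop every constraint of $E_t$ except those with $s\in\{t-1,t-2\}$ and $|B_s|>L$. By (4) and (5), the density changes in $L^1(Q)$ by at most

$$e^{-m/2}+2nKn^{-1-c}=O(m^{-100}).$$

The new density does not depend on the free votes. Their conditional law is therefore within $O(m^{-100})$ of uniform in total variation. Use a maximal coupling in each step. □

Let $N_t(x)$ be the number of examples with $M_j^t=x$. Define

$$\nu_t=\frac m{\sqrt{t+1}}+L,\qquad\Delta_\tau(v)=\frac{p_{\tau-1}(v-1)-p_{\tau-1}(v+1)}2=\frac v\tau\,p_\tau(v).$$

**Lemma 5.** *Typically, for all $x$,*

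$$N_t(x)=mp_t(x)+\sum_{s<t}\sum_{|y|\le1}\beta_sN_s(y)\Delta_{t-s}(x-y)+O\big(\sqrt{\nu_t\ell}\big),\tag{6}$$

*and $N_t(x)=mp_t(x)+O(\sqrt{\nu_tL})=O(\nu_t)$.*

*Proof.* Let $D_s(y)$ be the sum of $w_j^s$ over examples with $M_j^s=y$. Telescoping $\sum_jp_{t-s}(x-M_j^s)$ over $s$ gives

$$N_t(x)=mp_t(x)+\sum_{s<t}\sum_y\Delta_{t-s}(x-y)D_s(y).$$

We need three bounds on $\Delta$. Unimodality of $p_\tau$ gives $|\Delta_\tau(v)|\le1/\tau$. For $v\ne0$, the ballot theorem identifies $|\Delta_\tau(v)|$ as the probability of first hitting $v$ at time $\tau$, so $\sum_\tau|\Delta_\tau(v)|\le1$. Also, $\sum_v\Delta_\tau(v)^2\le q_\tau/\tau\le\tau^{-3/2}$. Splitting the sums at $s=t/2$, we obtain

$$\sum_{s<t}|\Delta_{t-s}(v)|\sqrt{\nu_s}=O(\sqrt{\nu_t}),\qquad\sum_{s<t}\nu_s\sum_v\Delta_{t-s}(v)^2=O(\nu_t).\tag{7}$$

We prove $N_t(x)\le\Lambda\nu_t$ by induction, for a large absolute constant $\Lambda$. The case $t=0$ is clear.

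By Lemma 4, the terms with $|y|\ge4$ agree with a martingale in the signs $\xi_j^s$. Stop this martingale at the first failure of the induction hypothesis. By (7) and Azuma's inequality, it is typically $O(\sqrt{\Lambda\nu_t\ell})$. For $|y|\le3$, apply (3) and (7). This gives (6) with error $O(\sqrt{\Lambda\nu_t\ell})$.

For $|y|\le1$ we have $0\le\beta_sN_s(y)\le\theta_s=O(\sqrt{\Lambda\nu_sL})$. So (7) yields $N_t(x)=mp_t(x)+O(\sqrt{\Lambda\nu_tL})$. This is at most $(1+O(\sqrt\Lambda))\nu_t\le\Lambda\nu_t$. □

*Proof of Theorem 3.* Telescoping $\sum_j\phi_{k-t}(M_j^t)$ gives

$$A(S_k)=\sum_{t<k}\sum_yd_t(y)D_t(y),\qquad d_t(y)=\frac{\phi_{k-t-1}(y+1)-\phi_{k-t-1}(y-1)}2.$$

Here $0\le d_t(y)\le q_{k-t-1}$. On the boundary, $d_t(y)$ takes a single value $d_t^*$, which is $q_{k-t-1}$ for even $t$ and $q_{k-t}$ for odd $t$. By Lemma 4, the terms with $|y|\ge4$ have total mean $O(m^{-10})$. By (3) and Lemma 5,

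$$EA(S_k)=\sum_{t<k}d_t^*\Big(E\theta_t+O\big(\sqrt{\nu_t\ell}\big)\Big)+O(m^{-10}).\tag{8}$$

In (a), $m/\sqrt{t+1}$ is at least a large constant times $L$. Lemma 5 gives $|B_t|=\Theta(m/\sqrt{t+1})$, and Lemma 3 gives $\theta_t=\Theta(\sqrt{|B_t|L})$. This dominates the error term in (8), because $L\ge C\ell$. Part (a) follows from

$$\sum_{t<k}(k-t)^{-1/2}(t+1)^{-1/4}=\Theta(k^{1/4}).$$

In (b), Lemma 5 gives $|B_t|\sim mP(|W_t|\le1)$ uniformly in $t<k$. Since $I(x)\sim x^2/2$ near zero, Lemma 3 gives $\theta_t\sim\sqrt{2L|B_t|}$. The probability $P(|W_t|\le1)$ equals $q_t$ for even $t$ and $2q_t$ for odd $t$. Substituting into (8) and dividing by $2mk^{1/4}\sqrt{L/m}$ gives a Riemann sum for the stated constant.

For (c), let $t_0=\lceil1024(m/L)^2\rceil$ and $t_0\le s\le K-3$. Apply (6) with $x=-2$ and with $t$ the even member of $\{s+2,s+3\}$. Every term of the double sum is nonpositive. The terms of step $s$ total at most $-\theta_s/8$, because

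$$\Delta_2(-2)=-\tfrac14,\qquad\Delta_3(-1)=\Delta_3(-3)=-\tfrac18.$$

Since $N_t(-2)\ge0$, we get $\theta_s\le8m/\sqrt s+O(\sqrt{L\ell})<L/2$. Lemma 3 then forces $\theta_s=|B_s|$.

Thus, typically, from step $t_1=t_0+2$ to step $m^5$, every boundary example receives a positive vote and every other example is free. An example with margin at least $-1$ at some time in $[t_1,k-2]$ is then classified correctly by $S_k$. By reflection, the walk driven by the $\xi_j^t$ from $M_j^{t_1}\le-2$ fails to reach $-1$ by time $k-2$ with probability at most $|M_j^{t_1}|\,q_{k-2-t_1}$.

By Lemma 4, the mean of $(|M_j^t|-4)_+^2$ grows by $O(1)$ per step, so $E|M_j^{t_1}|=O(\sqrt{t_1})$. For $k\ge2t_1+4$, it follows that

$$Ef(S_k)=O\big(\sqrt{t_1/k}\big)+O(m^{-20})=O\big(m/(L\sqrt k)\big).$$

For smaller $k$, the claim follows from $f\le1$. □

### PEP Can Be Trapped Together with OEP

We now plant one useful classifier. A misleading best individual also drives the example of Qian, Yu, and Zhou (2015a) in which PEP beats OEP. There VDS escapes by deleting it. Here deletion does not help.

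**Situation 2.** Fix $0<\delta<1/2$. The classifier $h_1$ has a fixed vote vector with error $1/2-\delta$, and all other votes are independent uniform signs. Moreover, $n,m\to\infty$ with $\sqrt n\ln n=o(m)$.

Very good sub-ensembles can exist here. Since $P(W_m\ge\sqrt m/2)$ tends to a limit above $1/4$, bound (1) shows that the $\lfloor n/4\rfloor$ most accurate random classifiers have expected error at most $e^{-\lfloor n/4\rfloor/(8m)}+o(1)$. This is arbitrarily small when $n/m$ is a large constant, and tends to zero when $n/m\to\infty$.

Theorem 4 considers both the uniform start and the empty start. The latter is the one used in the later Pareto method for subset selection (Qian, Yu, and Zhou 2015b).

**Theorem 4.** *In Situation 2, OEP returns $\{1\}$ with probability $1-o(1)$. Moreover:*

*(a) Started from $\emptyset$ and given $e^{o(m)}$ iterations, PEP finds no set of error below $1/2-\delta$, with probability $1-o(1)$.*

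*(b) Let $n=\Theta(m)$ and let tie-breaking be fixed. On a $1-o(1)$ fraction of the instances, PEP with its uniform start needs $n^{\Omega(n)}$ expected iterations to find such a set.*

The idea is that VDS from a small set is OEP with a bounded number of exceptional moves. Its large solutions are therefore too poor to stay in the archive.

*Proof.* A fixed nonempty set $S$ has

$$EA(S)=\mu(S):=2\delta m\,q_{|S|-1}\mathbf 1[1\in S].$$

Fix an integer $b$ and $0<\alpha<\delta$. Call $S$ *ordinary* if it is empty or $A(S)\le\mu(S)+\alpha m$. Every ordinary set other than $\{1\}$ is strictly worse than $\{1\}$. By Hoeffding's inequality, a fixed nonempty set has $|A(S)-\mu(S)|\le\alpha m$ except with probability $e^{-\Omega(m)}$.

We claim that VDS from a fixed set $S$ with $|S|\le b$ visits only ordinary sets, except with probability $e^{-\Omega(m)}$. Condition on the votes of $U_0=S\cup\{1\}$. Fix one of the at most $n^{b+1}$ schedules for flipping the members of $U_0$. Consider the process that follows this schedule and otherwise adds the best unused classifier outside $U_0$. The actual VDS path is one of these processes. Lemmas 1 and 2 hold for each of them, with $t$ counting the outside additions, because each boundary is determined by the past.

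A given position on this path holds a fixed subset $U\subseteq U_0$ together with the first $k$ outside additions. Put $X_j^t=M_j(U)+\sum_{s<t}w_j^s$. This differs from the actual margin before addition $t$ by at most $b+1$. Lemma 2 therefore applies to $Y_j^t=\phi_{k-t}(X_j^t)$ with $a_t=\min\{1,(b+3)/\sqrt{k-t}\}$. It gives

$$\sum_j\operatorname{sgn}X_j^k\le\sum_j\phi_k(M_j(U))+\alpha m/2,$$

except with probability $n^{2(b+3)\sqrt n}e^{-\Omega(m)}=e^{-\Omega(m)}$.

Now remove the conditioning. The sum on the right has $m$ independent terms in $[-1,1]$, and its mean is $2\delta m\,q_{|U|+k-1}\mathbf 1[1\in U]$. Hoeffding's inequality and a union bound over schedules and positions prove the claim. Taking $S=\emptyset$ proves the statement about OEP, whose first set is at least as good as $\{1\}$.

For (a), fix an integer $b_0$. Choose $b>b_0+1$ with $q_b\le q_{b_0}/2$, and put $\alpha=\delta q_{b_0}/3$. Draw all bit flips and priorities in advance. A union bound over the iterations and the $n^{O(b)}$ sets of size at most $b$ shows that, with probability $1-o(1)$:

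- every offspring of such a set is ordinary;
- every VDS path from such a set consists of ordinary sets;
- every such nonempty set has $|A(S)-\mu(S)|\le\alpha m$.

The first offspring is accepted, and has size at most $b_0$ with probability at least $1-1/b_0$. Either it contains 1, or its first VDS move is at least as good as adding 1. From then on, the archive contains a set of size at most $b_0+1$ with $A\ge\frac53\delta q_{b_0}m$.

An ordinary set of size above $b$ has $A\le\frac43\delta q_{b_0}m$, and so is dominated. By induction, all parents and all starting sets of VDS have size at most $b$, and all generated sets are ordinary. The failure probability is at most $1/b_0+o(1)$, and $b_0$ is arbitrary.

For (b), with probability $1-o(1)$ the two fixed VDS paths from $\emptyset$ and $\{1\}$ consist of ordinary sets. Each nonempty $S\ne\{1\}$ is as good as $\{1\}$ with probability at most $e^{-\delta^2m/2}$. Since $n=\Theta(m)$, for a small constant $\zeta>0$ no such set has size at most $\zeta n$, with probability $1-o(1)$.

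Fix an instance with these properties. With probability at least $2^{-n}/4$, PEP starts at $\emptyset$ and flips nothing in its first iteration. The archive is then $\{\emptyset,\{1\}\}$. It stays so until some iteration flips at least $\zeta n-1$ bits, which has probability at most $1/\lfloor\zeta n-1\rfloor!$ per iteration. The expected time is thus at least $2^{-n-2}\lfloor\zeta n-1\rfloor!=n^{\Omega(n)}$. □

Part (b) concerns expected time, the measure used in PEP's original guarantees. It rests on a rare start, and does not describe a typical run from the uniform start.

### SEP Cannot Prune a Large Pool

The exponential bound of Qian, Yu, and Zhou (2015a) for SEP uses $n-1$ identical classifiers. When $n$ is much larger than $m$, a superpolynomial bound needs no special structure.

**Theorem 5.** *On every instance, SEP visits a set of size at most $n/3$ within $T$ iterations with probability at most $(T+1)^{2m+2}e^{-n/18}$.*

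The proof counts the times of strict improvement, an idea also used in the analysis of the Ladder (Blum and Hardt 2015).

*Proof.* Write the transition matrix as $P_0+P_1$, where $P_1$ contains the strictly improving moves. The matrix $P_0$ is symmetric and substochastic. The matrix $P_1$ is entrywise at most the doubly stochastic mutation matrix. So both have column sums at most 1.

The objective takes at most $2m+2$ values. In the expansion of $(P_0+P_1)^t$, every product with more than $2m+1$ factors $P_1$ therefore vanishes, and at most $(t+1)^{2m+1}$ products remain. Hence each set has probability at most $2^{-n}(t+1)^{2m+1}$ at time $t$. At most $2^ne^{-n/18}$ sets have size at most $n/3$. Summing over $t\le T$ completes the proof. □

## Application to Validation Overfitting

A lower bound on fitting random votes is also a guarantee against overfitting, a known concern in greedy ensemble selection (Caruana et al. 2004). By Theorem 1, $m=\omega(\sqrt n\ln n)$ examples keep every prefix of OEP at error $1/2-o(1)$ on pure noise, with high probability. By (1), an exact solver of the bi-objective problem needs $m=\Omega(n)$ examples for the same protection.

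The difference affects test error. In Situation 2, let $n/m\to\infty$. Suppose that on test data $h_1$ has error $1/2-\delta$ and the other classifiers are independent coin flips. With high probability, OEP returns $h_1$ alone. By a union bound, any set with smaller validation error has size $\Omega(m/\ln n)$, so its test error is at least $1/2-\delta q_{|S|-1}=1/2-o(1)$. The most accurate point of the exact Pareto front thus has validation error $o(1)$ and test error $1/2-o(1)$. On these instances, strengthening PEP until it finds that point would destroy its predictive value.

## Conclusion

On uniformly random instances with $n\ge m^C$, $m\ge C\ln n$ and random tie-breaking, reduce-error ordering needs the square of the Pareto-optimal size, up to constant factors, to reach error $1/4$. It needs $\Theta(m^4/\ln^2n)$ classifiers to reach zero error. With one planted classifier and $\sqrt n\ln n=o(m)$, the same mechanism traps PEP started from the empty ensemble.

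We have not determined how a typical run of PEP behaves from the uniform start, or in Situation 1 from any start. Random votes are also a null model, and it remains to find the corresponding rates for correlated classifiers such as those produced by Bagging.
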